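# A SQUARE-ROOT LAW FOR LEARNING COVARIANCE PRIORS FROM FEWER SAMPLES THAN DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many units each supply $N$ Gaussian samples in $\mathbb R^d$, with a covariance drawn for that unit from an unknown prior. How large must $N$ be for the prior to be learned? For arbitrary priors the known answer is $N\ge d$. We show that the dimension of the prior can replace the dimension of the data, and that it enters through its square root. A prior concentrated on any set of Hausdorff dimension $k$ is determined by the observations, among all priors and for every $d$, once $N>2\sqrt k$. The set need not be known or smooth. The order is optimal: identification can fail when $N(N+1)/2\le k$, and this threshold is exact when only a cross-covariance varies. The same argument identifies factor and sparse models with $N$ proportional to the rank or sparsity. For $k$-dimensional priors, the number of units needed for a fixed accuracy is linear in $d$, and ordinary nonparametric EM recovers prior and posterior without knowing the structure. For $4\sqrt k<N<d$, the minimax error from $M$ units is $(\log M)^{-1+\Theta(k/N^2)}$.

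## 1 INTRODUCTION

When covariance estimation recurs across subjects, sessions or trading periods, the collection of records can be used to learn a prior, and the prior gives each unit a posterior. This is most valuable when the individual records are short. Anonymous (2026) implement it with a self-consistent EM iteration, and they also prove a limit: the observations determine an arbitrary prior exactly when each unit has at least as many samples as dimensions. Their recovery theorem therefore stops where the sample covariance becomes singular.

Their smooth counterexamples spread over all $d(d+1)/2$ directions of matrix space. Many priors of interest do not. They come from a physical model with a few parameters, a factor model, or a generator with a small latent space, and the learner is usually not told which. *If the prior has only $k$ degrees of freedom, and we do not know what they are, how many samples per unit determine it?*

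The answer is of order $\sqrt k$, whatever $d$ is. For instance, 21 samples per unit identify every prior produced by a Lipschitz generator with 100 latent variables, even when $d$ is a million. Thirteen samples do not always suffice.

The reason is that a population of short records behaves like an interactive experiment. Two samples per unit let us condition the prior on the exact value of a product $Cv$, although no unit reveals that value. The next product can be chosen after seeing the previous one. Identifiability then reduces to locating a matrix in a $k$-dimensional set with few adaptive queries.

**Contributions.**

- Every prior of dimension $k<N^2/4$ is identified among all priors, and some priors of dimension $N(N+1)/2$ are not (Section 2.1, Theorem 1).
- If $q$ matrix–vector products leave $k$ degrees of freedom, then $N>2q+2\sqrt k$ suffices. This covers factor models and sparse models with unknown, unit-dependent patterns (Section 2.2, Theorem 2).
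- For $k$-dimensional priors, the number of units needed for a fixed accuracy is of order $d$ (Section 3.1, Theorem 4).
- Finite-ensemble EM recovers these priors and their posteriors, with no early stopping. Its rate has the minimax exponent, up to the constant multiplying $k/N^2$ (Section 3.2, Theorem 5).

**Related work.** Four lines of work bear on these results.

*Wishart mixtures.* Haff et al. (2011) obtain logarithmic minimax rates for the mixing density when $N\ge d$. Below that threshold, Anonymous (2026) identify diagonal priors within the diagonal class, in a known basis. Their convergence theorem concerns population EM. It requires $N\ge d$ and a finite initial Kullback–Leibler divergence, which excludes low-dimensional priors when the initialization has a density.

*Grouped samples and projections.* Mixtures of $m$ arbitrary components are identified by groups of size $2m-1$ (Vandermeulen & Scott, 2015), or fewer under linear independence (Vandermeulen & Saitenmacher, 2022). Finitely supported measures are determined by few projections (Rényi, 1952). These results count atoms, whereas our priors are continuous. General Cramér–Wold theorems need directions that lie in no algebraic hypersurface (Cuesta-Albertos et al., 2007), and the directions available here lie in one.

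*Analog compression.* A generic linear map with more than $k$ outputs is almost surely injective on a $k$-dimensional source (Wu & Verdú, 2010; Alberti et al., 2019). We use this as Lemma 8. Applied once, it gives only a threshold linear in $k$.

*Learning matrices from queries.* Amsel et al. (2025) learn a matrix from a finite family $F$ with $\tilde O(\sqrt{\log|F|})$ matrix–vector products. Their idea is that a query either eliminates many candidates or can be simulated from a sketch taken on the other side. Our induction in Appendix B and decoder in Appendix D adapt that idea. The passage from queries to mixtures is analogous to the polynomial method of Beals et al. (2001), with rank in place of degree.

## 2 PROBLEM SETUP AND IDENTIFIABILITY

### 2.1 The observations, the channel, and the goal

Let $\mathbb S^d$ denote the symmetric $d\times d$ matrices, and let $\pi_\star$ be a prior on the positive-definite ones. Each unit is generated by

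$$C\sim\pi_\star,\qquad x_1,\dots,x_N\mid C\overset{\rm iid}\sim\mathcal N(0,C),\qquad X=(x_1,\dots,x_N).$$

The empirical covariance $XX^{\rm T}/N$ is sufficient, so observing it is equivalent to observing $X$. Write $\mu_\pi$ for the law of $X$ under a prior $\pi$, and $P_\pi(\cdot\mid X)$ for the posterior.

**Observed:** independent records $X_1,\dots,X_M$ with law $\mu_{\pi_\star}$.

**Known:** the sampling mechanism, but not the set carrying $\pi_\star$.

**Objective:** the prior $\pi_\star$ and the posterior $P_{\pi_\star}$.

We call $\pi_\star$ *identified* if $\mu_\pi=\mu_{\pi_\star}$ forces $\pi=\pi_\star$, with no restriction on the competitor $\pi$. Put $p_N=N(N+1)/2$.

**Theorem 1 (Square-root law).** *Let $\pi_\star$ be concentrated on a Borel set of Hausdorff dimension $k$.*

*(i) If $k<N^2/4$, then $\pi_\star$ is identified, for every $d$.*

*(ii) For every $d>N$ there are two distinct priors with the same observation law, both supported on compact sets of dimension at most $p_N$.*

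*(iii) Split the coordinates into two groups, and suppose both diagonal blocks of $C$ are deterministic under $\pi_\star$. Then $k<p_N$ suffices for identification. If both groups have more than $N$ coordinates, $k=p_N$ does not.*

The least $N$ that identifies every $k$-dimensional prior thus lies between $\sqrt{2k}-\tfrac12$ and $2\sqrt k+1$. The obstruction in (ii) is that the images of $N$ vectors in $\mathbb R^{N+1}$ cannot distinguish a rotation from a reflection.

**Notation.** The operator norm is $\|\cdot\|$, and $\mathcal W$ is the corresponding Wasserstein-1 distance. The largest absolute entry is $\|\cdot\|_\infty$, Hausdorff measure is $\mathcal H^s$, and $p=d(d+1)/2$.

### 2.2 Samples as adaptive queries

Two priors have the same observation law exactly when their Fourier transforms agree on all matrices of rank at most $N$ (Lemma 6). Rank is therefore a budget. An $n\times n$ compression $G^{\rm T}CG$ costs $n$, and a product $Cv$ costs two. After conditioning on $Cv=y$, the remaining budget can be spent differently for each $y$ (Lemma 7).

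With budget $n$ there are two cases. If some product $Cv$ ranges over at least $n-1$ dimensions, conditioning on it removes that many. If none does, a random $n\times n$ compression determines every column of $C$. The dimensions removed add up to $(N-1)+(N-3)+\cdots\approx N^2/4$. Products chosen to suit the structure can remove many more.

**Theorem 2 (Identification after $q$ products).** *Let $E$ be a countable union of Borel sets $E_i\subset\mathbb S^d$. Suppose that for each $i$ there is $V_i\in\mathbb R^{d\times q}$ such that every slice $\{C\in E_i:CV_i=Y\}$ has Hausdorff dimension at most $k$. If*

$$N>2q+2\sqrt k,$$

*then any two priors with the same observation law agree on all Borel subsets of $E$. In particular, every prior concentrated on $E$ is identified.*

Theorem 1(i) is the case $q=0$. The structured part of a prior is identified even when the rest is not. Discrete choices, such as a sparsity pattern, cost nothing.

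**Corollary 3 (Common structures).** *For every $d$, a prior is identified if it is concentrated on*

*(a) Toeplitz matrices, and $N\ge3$;*

*(b) matrices such that $C$ or $C^{-1}$ has at most $s$ nonzero entries per row, and $N\ge2s+1$;*

*(c) sums of a diagonal matrix and a matrix of rank at most $s$, and $N>2s+2+2\sqrt s$.*

*In (b) and (c), identification can fail when $N<s\le d$.*

## 3 RECOVERY FROM FINITELY MANY UNITS

Fix $0<\lambda_-<\lambda_+$ and let $\mathcal K=\{\lambda_-I\preceq C\preceq\lambda_+I\}$. For $k>0$ and $A\ge2$, let $\mathcal P(k,A)$ be the class of priors on $\mathcal K$ with the following property: for every $r\in(0,1]$, some union of at most $Ar^{-k}$ closed balls of radius $r$ has mass at least $1-r$. The centers are unknown.

### 3.1 The number of units

**Theorem 4 (Linearly many units).** *Let $N>2\sqrt k$ and $\varepsilon>0$. There are an estimator $\hat\pi$ and a constant $c_\varepsilon$, depending only on $\varepsilon,k,A,N,\lambda_\pm$, such that for every $d$,*

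$$M\ge c_\varepsilon d\quad\Longrightarrow\quad\sup_{\pi_\star\in\mathcal P(k,A)}\mathbb E\,\mathcal W(\hat\pi,\pi_\star)\le\varepsilon.$$

*For $\varepsilon<(\lambda_+-\lambda_-)/10$, order $d$ units are necessary.*

In its dependence on $d$, learning the whole population therefore costs as much as learning one covariance.

### 3.2 The EM iteration and its rate

Start from a prior $\pi_0$ on $\mathcal K$ whose density is bounded below there. The self-consistent scheme of Anonymous (2026), with exact posterior sampling, computes

$$\pi_{t+1}=\mathcal T(\pi_t),\qquad\mathcal T(\pi)=\frac1M\sum_{a=1}^MP_\pi(\cdot\mid X_a).\tag{1}$$

It uses neither $k$ nor $A$. We measure the prior and posterior errors together by

$$\mathcal E(\pi)=\mathcal W(\pi,\pi_\star)+\int\mathcal W\big(P_\pi(\cdot\mid X),P_{\pi_\star}(\cdot\mid X)\big)\,\mu_{\pi_\star}(dX).$$

**Theorem 5 (Recovery below $N=d$).** *The constants below may depend on every parameter except $M$.*

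*(i) Consistency. If $\pi_\star$ is supported in $\mathcal K$ and is identified, then $\mathbb E\sup_{t\ge\sqrt M}\mathcal E(\pi_t)\to0$ as $M\to\infty$.*

*(ii) Rate. If $N\ge2$ and $0<\gamma<1-16k/N^2$, then, uniformly over $\pi_\star\in\mathcal P(k,A)$,*

$$\mathbb E\sup_{t\ge\sqrt M}\mathcal E(\pi_t)\le c\,(\log M)^{-\gamma}.$$

*(iii) Lower bound. Let $N<d$ and $k\le p_N$. For large $M$, every estimator of the prior, and every estimator of the posterior kernel, has worst-case expected error over $\mathcal P(k,A)$ at least*

$$c\,(\log M)^{-(1-k/p_N)}.$$

Thus the best exponent falls short of one by an amount between $2k/(N(N+1))$ and $16k/N^2$. The iterates themselves are not low-dimensional, which is why identification against all competitors matters.

## 4 DISCUSSION AND LIMITATIONS

The required record length is governed by how many ways the covariance varies between units. When that number is small, any prior that fits the observations is close to the truth, so the learner need not impose the structure.

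Three limitations remain. First, the general threshold is determined only up to a factor $\sqrt2$. We conjecture that $k<p_N$ always suffices, but have proved it only in the setting of Theorem 1(iii). For measures on all of $\mathbb S^d$ our constant $1/4$ is optimal (Appendix B.4), so closing the gap requires more use of positive definiteness. Second, the constant in Theorem 4 comes from compactness, and those in Theorem 5 grow quickly with $d$. Third, Theorem 5 concerns exact EM steps and does not control the error of a trained sampler.

## A NULL MEASURES AND THEIR SLICES

For a finite signed Borel measure $\sigma$ on $\mathbb S^d$, put $\hat\sigma(B)=\int e^{i\operatorname{tr}(BC)}\sigma(dC)$. Call $\sigma$ *$n$-null* if $\hat\sigma(B)=0$ for every symmetric $B$ of rank at most $n$. By Fourier uniqueness, the image of an $n$-null measure under $C\mapsto G^{\rm T}CG$ is zero for every $G\in\mathbb R^{d\times n}$.

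**Lemma 6.** *$\mu_\pi=\mu_{\pi'}$ if and only if $\sigma=\pi-\pi'$ is $N$-null.*

*Proof.* The characteristic function of $X$ at $(v_1,\dots,v_N)$ is $\int\exp(-\frac12\sum_jv_j^{\rm T}Cv_j)\,\pi(dC)$. Rescale each $v_j$ and use uniqueness of the Laplace transform on $[0,\infty)^N$. The observation laws then agree exactly when the image of $\sigma$ under $C\mapsto(v_j^{\rm T}Cv_j)_{j\le N}$ vanishes for all $v_1,\dots,v_N$. The Fourier transform of this image at $\beta$ is $\hat\sigma(\sum_j\beta_jv_jv_j^{\rm T})$. These matrices exhaust the symmetric matrices of rank at most $N$. □

**Lemma 7 (A product costs two samples).** *Let $\sigma$ be $n$-null and $V\in\mathbb R^{d\times q}$, with $2q\le n$. Let $\nu$ be the image of $|\sigma|$ under $C\mapsto CV$. Then $|\sigma|=\int|\sigma_Y|\,\nu(dY)$, where for $\nu$-almost every $Y$ the signed measure $\sigma_Y$ is carried by $\{CV=Y\}$ and is $(n-2q)$-null.*

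*Proof.* Disintegrate $|\sigma|$ over $CV$, and multiply the conditional measures by $d\sigma/d|\sigma|$ to obtain $\sigma_Y$. Fix $B$ of rank at most $n-2q$. The Fourier transform of the complex measure $\hat\sigma_Y(B)\,\nu(dY)$ at $\Xi\in\mathbb R^{d\times q}$ is

$$\hat\sigma\big(B+\tfrac12(V\Xi^{\rm T}+\Xi V^{\rm T})\big)=0.$$

Hence $\hat\sigma_Y(B)=0$ for almost every $Y$. Apply this to a countable dense set of such $B$, and use the continuity of $\hat\sigma_Y$. □

**Lemma 8 (Random maps separate thin sets).** *Let $\Phi$ be a random linear map between finite-dimensional normed spaces. Suppose $\mathbb P(|\Phi z|\le\epsilon|z|)\le c\epsilon^m$ for all $z\ne0$ and $\epsilon>0$, where $m>0$. If $\mathcal H^m(S)=0$, then for each fixed $y$, almost surely no $y'\in S\setminus\{y\}$ has $\Phi y'=\Phi y$.*

*Proof.* It suffices to treat $S_\eta=\{y'\in S:|y'-y|\ge\eta\}$ on the event $\|\Phi\|\le L$. Cover $S_\eta$ by balls with centers $y_i\in S_\eta$ and radii $r_i$. A collision in the $i$th ball implies $|\Phi(y_i-y)|\le Lr_i$. The total probability is at most $c(L/\eta)^m\sum_ir_i^m$, which can be made arbitrarily small. □

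**Lemma 9.** *Suppose the image of $\sigma$ under a linear map $\Phi$ is zero, and let $E'$ be Borel. If, for $|\sigma|$-almost every $C'$, no $C\in E'\setminus\{C'\}$ has $\Phi C=\Phi C'$, then $|\sigma|(E')=0$.*

*Proof.* For compact $H\subset E'$, the set $\Phi^{-1}(\Phi H)\setminus H$ is $|\sigma|$-null. Hence $\sigma(H)=\sigma(\Phi^{-1}(\Phi H))=0$. Conclude by inner regularity. □

We also use a consequence of Eilenberg's inequality (Federer, 1969, 2.10.25). For a Lipschitz map $\Phi$ between Euclidean spaces and real $s,m\ge0$,

$$\mathcal H^{s+m}(E)=0\quad\Longrightarrow\quad\mathcal H^s\big(E\cap\Phi^{-1}(y)\big)=0\ \text{ for }\mathcal H^m\text{-almost every }y.\tag{2}$$

Here $\mathcal H^0$ is counting measure.

## B PROOFS OF IDENTIFICATION AND ITS FAILURE

### B.1 Null measures do not charge thin sets

**Proposition 10.** *If $\sigma$ is $n$-null and $E$ is Borel with $\mathcal H^{n^2/4}(E)=0$, then $|\sigma|(E)=0$.*

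*Proof.* We may assume $E$ compact. For $n=0$ it is empty.

For $n=1$, take $\Phi C=g^{\rm T}Cg$ with $g$ standard Gaussian. Diagonalize $D\ne0$ and condition on all coordinates of $g$ except the one belonging to an eigenvalue of largest modulus. This gives $\mathbb P(|g^{\rm T}Dg|\le\epsilon\|D\|)\le c\sqrt\epsilon$. Since $\mathcal H^{1/2}(E)=0$, Lemma 8 and Fubini's theorem provide a $g$ to which Lemma 9 applies.

Let $n\ge2$ and assume the statement for $n-2$. Put $s=(n-2)^2/4$, so that $n^2/4=s+(n-1)$.

*Step 1: every product lies in a thin set.* Define

$$E_{v,y}=\{C\in E:Cv=y\},\qquad S_v=\{y:\mathcal H^s(E_{v,y})>0\}.$$

By (2), $\mathcal H^{n-1}(S_v)=0$ for every $v$. Apply Lemma 7 with $V=v$. The induction hypothesis gives $|\sigma_y|(E)=0$ for almost every $y\notin S_v$. Thus, for every $v$,

$$Cv\in S_v\quad\text{for }|\sigma|\text{-almost every }C\in E.\tag{3}$$

*Step 2: one compression determines the matrix.* Let $G=(g_1,\dots,g_n)$ have independent standard Gaussian columns, and let $e_1,\dots,e_d$ be the coordinate vectors. Set

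$$E_G=\big\{C\in E:\ Cv\in S_v\text{ for all }v\in\{g_1,\dots,g_n,e_1,\dots,e_d\}\big\}.$$

By (3), $|\sigma|(E\setminus E_G)=0$ for every $G$.

Fix any $C'\in\mathbb S^d$. By Lemma 8 the following hold almost surely, where for (a) we condition on $g_i$:

(a) For each $i$, if $y\in S_{g_i}$ and $g_l^{\rm T}y=g_l^{\rm T}C'g_i$ for all $l\ne i$, then $y=C'g_i$.

(b) For each $j$, if $y\in S_{e_j}$ and $G^{\rm T}y=G^{\rm T}C'e_j$, then $y=C'e_j$.

Suppose $C\in E_G$ and $G^{\rm T}CG=G^{\rm T}C'G$. Statement (a) gives $CG=C'G$. Transposing gives $G^{\rm T}C=G^{\rm T}C'$, and then (b) gives $C=C'$.

*Step 3: choosing $G$.* The measure $\mathcal H^s$ has the same null sets as Hausdorff content defined by open covers. The content of $E_{v,y}$ is upper semicontinuous in $(v,y)$, because an open cover of one slice of the compact set $E$ covers all nearby slices. Hence $\{(v,y):y\in S_v\}$ is $\sigma$-compact.

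The pairs $(G,C')$ for which some $C\in E_G\setminus\{C'\}$ has the same compression as $C'$ therefore form a projection of a $\sigma$-compact set, which is Borel. By Step 2 and Fubini's theorem, there is a $G$ for which $|\sigma|$-almost no $C'$ has such a partner. Lemma 9 gives $|\sigma|(E_G)=0$. □

### B.2 Proofs of Theorem 2 and the positive statements

*Theorem 2 and Theorem 1(i).* The difference $\sigma$ of the two priors is $N$-null. Slice it by $CV_i$ using Lemma 7. Since $k<(N-2q)^2/4$, Proposition 10 gives $|\sigma_Y|(E_i)=0$ for almost every $Y$. Hence $|\sigma|(E)=0$. If one prior gives $E$ mass one, so does the other, and they are equal. □

*Corollary 3.* For (a), the first column determines a symmetric Toeplitz matrix.

For (b), we may assume $s\le d$, and we split the class by sparsity pattern. If any $s$ rows of $V\in\mathbb R^{d\times s}$ are independent, then $CV$ determines each row of a sparse $C$. For sparse $C^{-1}$, split further according to a rational $V$ for which any $s$ rows of $CV$ are independent. Every invertible $C$ has such a $V$. The identity $C^{-1}(CV)=V$ then determines each row of $C^{-1}$. In both cases $q=s$ and $k=0$.

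For (c), write $C=\Delta+\Gamma$ with $\Delta$ diagonal and $\operatorname{rank}\Gamma\le s$. There is an index set $I$ with $|I|\le s$ and $\Gamma=\Gamma_{\cdot I}\Gamma_{II}^{-1}\Gamma_{I\cdot}$. Split the class by $I$. Let $V$ consist of the vectors $e_i$, $i\in I$, and the all-ones vector $\mathbf 1$. Given $CV$, the numbers $(\Delta_{ii})_{i\in I}$ determine $\Gamma$ rationally, and then $\Delta\mathbf 1=C\mathbf 1-\Gamma\mathbf 1$. So Theorem 2 applies with $q=s+1$ and $k=s$. □

*Sufficiency in Theorem 1(iii).* A competitor gives each $v^{\rm T}Cv$ the same law as $\pi_\star$ does, so it has the same deterministic diagonal blocks. View $\sigma$ as a measure on the off-diagonal block $Z$. With $v_j=(a_j,b_j)$, the quantity $\sum_{j\le N}v_j^{\rm T}Cv_j$ equals a constant plus $2\sum_ja_j^{\rm T}Zb_j$. Hence $\hat\sigma$ vanishes on all rectangular matrices of rank at most $N$.

We show by induction that a measure whose transform vanishes on rectangular matrices of rank at most $n$ charges no Borel set $E$ with $\mathcal H^{p_n}(E)=0$. The case $n=0$ is trivial. Conditioning on a column $Ze_j$ now costs only one, by the proof of Lemma 7, because $\xi e_j^{\rm T}$ has rank one. Since $p_n=p_{n-1}+n$, Step 1 gives Borel sets $S_j$ with $\mathcal H^n(S_j)=0$ and $Ze_j\in S_j$ for almost every $Z\in E$.

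For a Gaussian $G$ with $n$ columns, the image of $\sigma$ under $Z\mapsto G^{\rm T}Z$ vanishes. Apply Lemma 8 to each $S_j$, then Fubini's theorem and Lemma 9. □

### B.3 Counterexamples

Let $n=N+1\le d$ and let $U$ be Haar distributed on $O(n)$. Put

$$S(U)=\tfrac12(U+U^{\rm T})\oplus0_{d-n},\qquad C=\lambda_0I+\delta S(U),\qquad0<\delta<\lambda_0.\tag{4}$$

Let $\pi^0_\pm$ be the laws of $C$ given $\det U=\pm1$.

Given $v_1,\dots,v_N$, choose a reflection $J$ of $\mathbb R^n$ that fixes their projections onto $\mathbb R^n$. The map $U\mapsto UJ$ exchanges the two conditional Haar laws and preserves every $v_j^{\rm T}Cv_j$. The observation laws therefore agree.

The priors differ. Indeed,

$$\det(I+S(U))=2^{-n}\det(I_n+U)^2\tag{5}$$

vanishes when $\det U=-1$, and has positive mean when $\det U=1$. Since $\dim O(n)=p_N$, this proves Theorem 1(ii). For $N=1$ it reduces to a two-dimensional example in Anonymous (2026). When $n\le s$, these matrices lie in the classes of Corollary 3(b) and (c), which proves the last sentence of that corollary.

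For Theorem 1(iii), take identity diagonal blocks and the off-diagonal block $U/2$, padded with zeros. The same reflection argument applies, and the two supports are disjoint manifolds of dimension $p_N$. □

### B.4 Sharpness of Proposition 10

Write $N+1=n_1+n_2$ with $|n_1-n_2|\le1$. The block-diagonal space $\mathbb S^{n_1}\oplus\mathbb S^{n_2}$ has dimension $\lfloor(N+2)^2/4\rfloor$. On it, take a nonzero real Schwartz density whose Fourier transform is supported in $\pm\{B_{11}\succ0,\ B_{22}\prec0\}$. Every symmetric matrix with such diagonal blocks is invertible, so this signed measure is $N$-null. The constant $1/4$ therefore cannot be increased. The measure is not carried by positive-definite matrices, so it is not a difference of priors.

## C PROOF OF THEOREM 4

For $T\in\mathbb R^{d\times N}$ define

$$\phi_\pi(T)=\mathbb E_\pi\cos\operatorname{tr}(T^{\rm T}X)=\int e^{-\operatorname{tr}(T^{\rm T}CT)/2}\,\pi(dC),\qquad\varrho(\pi,\pi')=\sup_{\|T\|_F\le1}|\phi_\pi(T)-\phi_{\pi'}(T)|.$$

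*Fixed dimension.* The class $\mathcal P(k,A)$ is weakly compact. To see that it is closed, pass to a subsequence along which the centers at radius $r$ converge, and use the portmanteau theorem. By the Borel–Cantelli lemma at radii $2^{-j}$, each member is concentrated on a set of Hausdorff dimension at most $k$.

The function $\phi_\pi$ is entire, so $\varrho(\pi,\pi')=0$ implies $\mu_\pi=\mu_{\pi'}$. Theorem 1 then gives $\pi=\pi'$. By compactness, for each $\epsilon$ there is $\eta(d,\epsilon)>0$ such that $\varrho\le\eta(d,\epsilon)$ implies $\mathcal W\le\epsilon$ on the class.

*Removing the dimension.* Let $F,F'$ be the sets of centers for $\pi,\pi'$ at radius $\epsilon\le1$. For each $(D,D')\in F\times F'$, choose a unit vector $u$ with $|u^{\rm T}(D-D')u|=\|D-D'\|$. Let the columns of $V$ be an orthonormal basis of the span of these vectors. Its dimension is $d'\le A^2\epsilon^{-2k}$.

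The compression $C\mapsto V^{\rm T}CV$ maps the class into the corresponding class in dimension $d'$, and does not increase $\varrho$. If $C$ and $C'$ are within $\epsilon$ of $F$ and $F'$, then

$$\|C-C'\|\le\|V^{\rm T}(C-C')V\|+4\epsilon.$$

Lift an optimal coupling of the compressed priors to a coupling of $\pi,\pi'$. With $\eta=\min_{d'\le A^2\epsilon^{-2k}}\eta(d',\epsilon)$, which does not depend on $d$, we obtain

$$\varrho(\pi,\pi')\le\eta\quad\Longrightarrow\quad\mathcal W(\pi,\pi')\le(5+2\lambda_+)\epsilon.\tag{6}$$

*The estimator.* Let $\hat\phi(T)=M^{-1}\sum_a\cos\operatorname{tr}(T^{\rm T}X_a)$. Symmetrization and the contraction inequality for $\cos(\cdot)-1$ give

$$\mathbb E\sup_{\|T\|_F\le1}|\hat\phi-\phi_{\pi_\star}|\le4\sqrt{Nd\lambda_+/M}.$$

Let $\hat\pi$ minimize $\sup_T|\hat\phi-\phi_\pi|$ to within $M^{-1/2}$ over a countable dense subset of the class. Then $\mathbb E\varrho(\hat\pi,\pi_\star)\le c\sqrt{d/M}$, with $c$ independent of $d$. Markov's inequality, (6) and $\mathcal W\le\lambda_+$ give the upper bound.

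*Necessity.* For large $d$, take $e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in modulus. The point masses at $\lambda_-I+(\lambda_+-\lambda_-)uu^{\rm T}$ belong to the class and are at least $(\lambda_+-\lambda_-)/2$ apart. The divergence of each observation law from the one with covariance $\lambda_-I$ does not depend on $d$. Fano's inequality gives $M\ge c'd$. □

## D STABILITY AND THE FINITE-ENSEMBLE ITERATION

From here on, constants $c$ may depend on $d,N,k,A,\lambda_\pm,\gamma,\pi_0$. Let $f(X\mid C)$ be the Gaussian density of $X$, let $f_\pi$ be its mixture under $\pi$, and put $h(\pi,\pi')^2=\int(\sqrt{f_\pi}-\sqrt{f_{\pi'}})^2$.

### D.1 A modulus of continuity

**Proposition 11.** *Let $N\ge2$ and $0<\gamma<1-16k/N^2$. Let $\pi\in\mathcal P(k,A)$, and let $\pi'$ be any prior on $\mathcal K$. If $h(\pi,\pi')\le h\le1/2$, then $\mathcal W(\pi,\pi')\le c\,(\log(1/h))^{-\gamma}$.*

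*Proof.* We may assume $h$ is small. We construct a decoder that uses $q=\lfloor N/2\rfloor$ noisy adaptive products, and show that it behaves almost identically under the two priors.

Choose integers $m\ge1$ and $\ell\ge0$ with $m+\ell=q$ and

$$Q:=m(\ell+1)=\lfloor(q+1)^2/4\rfloor\ge N^2/16.$$

Fix $r\in(0,1/2)$, and let $F$ be the set of centers for $\pi$ at radius $r$. Put $L=2\cdot5^d|F|^{1/(\ell+1)}$. A *query* at $v$ returns $Cv+rZ$, where $Z$ is fresh noise with a smooth density $\psi$ supported in $[-1,1]^d$. Tile $\mathbb R^d$ by half-open cubes of side $r$.

*The decoder.* Draw $G\in\mathbb R^{d\times m}$ with independent entries uniform on $[-1/d,1/d]$, and query its columns. Since $C$ is symmetric, row $j$ of the answers is a vector $y_j$ with $\|y_j-G^{\rm T}Ce_j\|_\infty\le r$. Set $F'=F$, and for $j=1,\dots,d$ proceed as follows.

1. Call a cube *popular* if it contains $De_j$ for more than $|F'|/L$ of the matrices $D\in F'$. There are fewer than $L$ popular cubes.
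2. If some popular cube has a center $z$ with $\|y_j-G^{\rm T}z\|_\infty\le3r$, let $\hat c_j$ be the first such center.
3. Otherwise, abort if $\ell$ coordinate queries have already been made. If fewer have been made, query $e_j$ and call the answer $\hat c_j$. Keep in $F'$ only those $D$ for which $De_j$ lies in an unpopular cube and $\|De_j-\hat c_j\|_\infty\le2r$.

The output is $\hat C=(\hat c_1,\dots,\hat c_d)$. Pad every run with queries at $v=0$, so that there are exactly $q$ queries.

*It does not abort near $F$.* Suppose $\|C-D_0\|\le r$ with $D_0\in F$. If the cube of $D_0e_j$ is popular, its center passes the test in item 2. So whenever $e_j$ is queried, that cube is unpopular, and $D_0$ stays in $F'$.

Each coordinate query leaves at most a fraction $5^d/L$ of $F'$. After $\ell$ of them, $|F'|\le(5^d/L)^\ell|F|<L$, so every occupied cube is popular. In particular the cube of $D_0e_j$ is popular, and there is no abort. Under $\pi$, the abort probability is therefore at most $r$.

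*Its output is accurate for every $C$.* Fix $C\in\mathcal K$, and draw in advance the noise for each possible query $e_j$. The set $F'$ then depends on $G$ only through the subset of coordinates queried so far. Thus all centers that could be tested for column $j$ belong to a list of at most $2^dL$ points that does not depend on $G$.

A center with $\|z-Ce_j\|_\infty\ge u$ passes only if $\|G^{\rm T}(z-Ce_j)\|_\infty\le4r$. This has probability at most $(4dr/u)^m$. Hence, for $u>r$,

$$\mathbb P\big(\text{no abort},\ \|\hat C-C\|_\infty\ge u\big)\le d\,2^dL\,(4dr/u)^m\le\big(c\,r^{1-k/Q}/u\big)^m.$$

Integrating in $u$ gives

$$\mathbb E\big[\min(\lambda_+,\|\hat C-C\|_\infty);\ \text{no abort}\big]\le c\,r^{1-k/Q}\log(1/r).\tag{7}$$

*The answers have nearly the same law.* Let $\sigma=\pi-\pi'$, and let $B=\sum_{j\le N}\beta_ju_ju_j^{\rm T}$ with unit vectors $u_j$. Choose complex $\zeta_j$ with $\zeta_j^2=2i\beta_j$, and put $\chi(X)=\exp(\sum_j\zeta_ju_j^{\rm T}x_j)$. Then

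$$\mathbb E[\chi\mid C]=e^{i\operatorname{tr}(BC)},\qquad\mathbb E[|\chi|^2\mid C]\le e^{2\lambda_+\sum_j|\beta_j|}.$$

By Cauchy–Schwarz, with $\|B\|_*$ the nuclear norm,

$$|\hat\sigma(B)|\le\min\big(2,\ 2h\,e^{\lambda_+\|B\|_*}\big)\qquad\text{whenever }\operatorname{rank}B\le N.\tag{8}$$

Given $G$ and $C$, the answers $w=(w_1,\dots,w_q)$ have density $\prod_ir^{-d}\psi((w_i-Cv_i)/r)$. Here $v_i$ is a function of $G,w_1,\dots,w_{i-1}$, and $|v_i|\le1$. For a fixed value of $w$, all the $v_i$ are fixed. Fourier inversion therefore bounds the difference of the two mixture densities at $w$ by

$$\int\prod_i|\hat\psi(r\xi_i)|\;|\hat\sigma(B_\xi)|\,d\xi,\qquad B_\xi=\tfrac12\sum_i(\xi_iv_i^{\rm T}+v_i\xi_i^{\rm T}).$$

We have $\operatorname{rank}B_\xi\le2q\le N$ and $\|B_\xi\|_*\le\sum_i|\xi_i|$. Split the integral at $\sum_i|\xi_i|=R$ and use (8). The answers lie in a fixed bounded cube, and $\hat\psi$ decays faster than any power. So the total variation distance between the two laws of $(G,w)$ satisfies, for every $b>0$,

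$$\mathrm{TV}\le cR^{dq}h\,e^{\lambda_+R}+c_b\,r^{-dq}(rR)^{-b}.$$

Take $R=\log(1/h)/(2\lambda_+)$ and $r=R^{-1+\epsilon}$, where $\epsilon>0$ satisfies $(1-\epsilon)(1-k/Q)>\gamma$. With $b$ large, $\mathrm{TV}\le c/R$.

*Coupling.* Couple the two laws of $(G,w)$ maximally, and extend this to a coupling of $C\sim\pi$ and $C'\sim\pi'$. Outside an event of probability $r+c/R$, both runs return the same $\hat C$. Applying (7) to each run gives

$$\mathcal W(\pi,\pi')\le c\big(r+R^{-1}+r^{1-k/Q}\log(1/r)\big)\le cR^{-\gamma}.\qquad\square$$

### D.2 EM fits the observations

**Lemma 12.** *For every $\pi_\star$ on $\mathcal K$ and $M\ge2$, with probability at least $1-c/M$,*

$$\sup_{t\ge\sqrt M}h(\pi_t,\pi_\star)^2\le cM^{-1/(2p)}\log M.$$

*Proof.* Put $\mathcal L(\pi)=M^{-1}\sum_a\log f_\pi(X_a)$ and $\theta=M^{-1/(2p)}$. On $\mathcal K$,

$$|\log f(X\mid C)-\log f(X\mid C')|\le c\,(1+\|X\|_F^2)\,\|C-C'\|.\tag{9}$$

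By Chebyshev's inequality, we may restrict to the event $M^{-1}\sum_a\|X_a\|_F^2\le c$.

*Likelihood.* We follow Csiszár & Tusnády (1984). Let $\rho$ be the law of $(1-\theta)C+\theta C''$, where $C\sim\pi_\star$ and $C''$ is independent and uniform on $\mathcal K$. Then $d\rho/d\pi_0\le c\theta^{-p}$, and (9) gives $\mathcal L(\rho)\ge\mathcal L(\pi_\star)-c\theta$.

Put $\rho^+=\mathcal T(\rho)$. Joint convexity of KL and Bayes' formula give

$$\begin{aligned}\mathrm{KL}(\rho^+\|\pi_{t+1})&\le\frac1M\sum_a\mathrm{KL}\big(P_\rho(\cdot\mid X_a)\,\|\,P_{\pi_t}(\cdot\mid X_a)\big)\\&=\mathrm{KL}(\rho^+\|\pi_t)-\mathrm{KL}(\rho^+\|\rho)+\mathcal L(\pi_t)-\mathcal L(\rho).\end{aligned}$$

Convexity and (9) also give $\mathrm{KL}(\rho^+\|\pi_0)\le c\log M$. Sum over $t$, and use that EM does not decrease $\mathcal L$. This yields

$$\mathcal L(\pi_\star)-\mathcal L(\pi_t)\le c\theta+\frac{c\log M}{t+1}.\tag{10}$$

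*Discretization.* Partition $\mathcal K$ into $n_0\le c\theta^{-p}=c\sqrt M$ cells of diameter at most $\theta$. Given $\pi$, move the mass of each cell to a fixed point in it, round it up to a multiple of $\theta/n_0$, and normalize. The resulting priors $\tilde\pi$ form a family $\mathcal F$ with $\log|\mathcal F|\le c\sqrt M\log M$. By (9),

$$\log f_{\tilde\pi}\ge\log f_\pi-c\theta(1+\|X\|_F^2).$$

Thus $\mathcal L(\tilde\pi)\ge\mathcal L(\pi)-c\theta$, and $h(\pi,\tilde\pi)^2\le\mathrm{KL}(\mu_\pi\|\mu_{\tilde\pi})\le c\theta$.

For each fixed $\tilde\pi$, we have $\mathbb E\prod_a\sqrt{f_{\tilde\pi}(X_a)/f_{\pi_\star}(X_a)}\le e^{-Mh(\tilde\pi,\pi_\star)^2/2}$. By Markov's inequality and a union bound, with probability at least $1-1/M$,

$$h(\tilde\pi,\pi_\star)^2\le\mathcal L(\pi_\star)-\mathcal L(\tilde\pi)+\frac2M\log(M|\mathcal F|)\qquad\text{for all }\tilde\pi\in\mathcal F.$$

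Apply this to the discretization of $\pi_t$, and use (10). □

### D.3 Proof of Theorem 5(i) and (ii)

We first bound the posterior error by the prior error. Fix $X$, and let $g$ be 1-Lipschitz on $\mathcal K$ with mean zero under $P_\pi(\cdot\mid X)$. Then $|g|\le\lambda_+$, and (9) gives

$$\begin{aligned}f_{\pi_\star}(X)\int g\,dP_{\pi_\star}(\cdot\mid X)&=\int g(C)f(X\mid C)\,(\pi_\star-\pi)(dC)\\&\le c\,(1+\|X\|_F^2)\,e^{-\|X\|_F^2/(2\lambda_+)}\,\mathcal W(\pi,\pi_\star).\end{aligned}$$

Take the supremum over $g$ and integrate in $X$. This shows $\mathcal E(\pi)\le c\,\mathcal W(\pi,\pi_\star)$.

Suppose $\pi_\star$ is identified. Priors on $\mathcal K$ form a weakly compact set on which $\pi\mapsto\mu_\pi$ is continuous. Hence $h(\pi,\pi_\star)\to0$ forces $\mathcal W(\pi,\pi_\star)\to0$, and Lemma 12 gives (i). Lemma 12 and Proposition 11 give (ii). In both cases the exceptional event contributes $O(1/M)$, since $\mathcal E\le2\lambda_+$. □

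## E PROOF OF THE LOWER BOUND IN THEOREM 5

We shrink the pair (4), discretize it so that it fits in the class, and repair its moments with an exponentially small mass.

*Setup.* Put $\lambda_0=(\lambda_-+\lambda_+)/2$ and $\mathcal B=\{\lambda_0I+r_0H:\|H\|\le1\}$. Choose $r_0\le1$ so small that $\mathcal B\subset\mathcal K$ and the following holds: for $\|H\|\le1$, the function $z\mapsto f(X\mid\lambda_0I+zr_0H)$ is holomorphic on $|z|\le2$ and bounded there by $ce^{-c'\|X\|_F^2}$. By Cauchy's estimate, any signed measure $\omega$ on $\mathcal B$ whose moments vanish up to degree $R$ satisfies

$$\int\Big|\int f(X\mid C)\,\omega(dC)\Big|\,dX\le c\,2^{-R}\,|\omega|(\mathcal B).\tag{11}$$

Take

$$R=\lceil2\log_2M\rceil,\qquad\delta=c_1R^{-(1-k/p_N)},\qquad R_0=\lceil6\delta R\rceil,$$

with $c_1<1$ small. Since $k>0$, the product $\delta R$ grows like a positive power of $R$. Let $\pi^0_\pm$ be the priors (4), with $r_0\delta$ in place of $\delta$.

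*Discretization.* The variety $O(N+1)$ has dimension $p_N$, so polynomials of degree at most $R_0$ span a space of dimension at most $cR_0^{p_N}$ on it. By Carathéodory's theorem, there are probability measures $\nu_\pm$ on the supports of $\pi^0_\pm$, with at most $cR_0^{p_N}$ atoms, that match their moments up to degree $R_0$.

For large $M$, the matched moments include the polynomial (5). As a function of $C$, its Lipschitz constant on these supports is at most $c/\delta$. Hence $\mathcal W(\nu_+,\nu_-)\ge c\delta$.

*Repair.* Let $\tau=(\nu_+-\nu_-)-(\pi^0_+-\pi^0_-)$. Let $P$ be a polynomial of degree at most $R$ with $|P|\le1$ on $\mathcal B$. Bernstein's growth inequality gives, for complex $z$ and $\|H\|\le1$,

$$|P(\lambda_0I+zr_0H)|\le\big(|z|+\sqrt{1+|z|^2}\big)^R\le e^{R|z|}.$$

Apply Cauchy's estimate on $|z|=2\delta$. On the support of $\tau$, the polynomial $P$ differs from its Taylor polynomial of degree $R_0$ by at most $e^{2\delta R}2^{-R_0}\le e^{-2\delta R}$. Therefore $|\int P\,d\tau|\le\eta:=4e^{-2\delta R}$.

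The dual unit ball of this polynomial space is the convex hull of the signed point evaluations. So there is a signed measure $\tau'$ on $\mathcal B$, with at most $(R+1)^p+1$ atoms and $|\tau'|(\mathcal B)\le\eta$, that has the same moments as $\tau$ up to degree $R$. Its positive and negative parts $\tau'_\pm$ have equal mass $\alpha\le\eta$. Define

$$\pi_\pm=\frac{\nu_\pm+\tau'_\mp}{1+\alpha}.$$

Then $(1+\alpha)(\pi_+-\pi_-)=(\pi^0_+-\pi^0_-)+(\tau-\tau')$. The first term does not affect the observations, and (11) applies to the second. For large $M$,

$$\mathrm{TV}(\mu_{\pi_+},\mu_{\pi_-})\le cM^{-2},\qquad\mathcal W(\pi_+,\pi_-)\ge c\delta.\tag{12}$$

*Membership in the class.* For $r\ge\delta$, one ball covers the support of $\nu_\pm$. For $r<\delta$, the number of balls needed is at most

$$c\min(\delta/r,R_0)^{p_N}\le c\,(\delta/r)^kR_0^{p_N-k}\le c\,c_1^{p_N}r^{-k}.$$

The constant $c$ here does not depend on $c_1$, so this is at most $r^{-k}$ when $c_1$ is small.

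For $r\ge\eta$, the atoms of $\tau'$ may be left uncovered. For $r<\eta$, their number is at most $\eta^{-k}\le r^{-k}$ once $M$ is large. Hence $\pi_\pm\in\mathcal P(k,2)$.

*Conclusion.* By (12), the laws of $M$ records under $\pi_+$ and $\pi_-$ are at total variation distance $O(1/M)$. Le Cam's two-point argument gives expected prior error at least $c\delta$.

For any estimated posterior kernel, the sum of its errors under $\pi_+$ and $\pi_-$ is at least

$$\int\mathcal W(P_{\pi_+},P_{\pi_-})\,d(\mu_{\pi_+}\wedge\mu_{\pi_-})\ge\mathcal W(\pi_+,\pi_-)-\lambda_+\mathrm{TV}(\mu_{\pi_+},\mu_{\pi_-})\ge c\delta,$$

because each prior is the average of its posteriors. The same two-point argument applies. Since $\delta$ is of order $(\log M)^{-(1-k/p_N)}$, Theorem 5(iii) follows. □
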